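# How Fine Must Sensing Be? A Cube Law and an Entropy Threshold for Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning against a self-interested agent under partial observability requires nested beliefs, and accurate sensors are expected to make these manageable. We determine how accurate they must be, in two settings in which a sensor misreads the state with probability at most $\epsilon$.

In the first setting, every feasible transition has probability at least $\tau$ under all actions, the fully observable level-$k$ hierarchy (nested MDP) has an action gap, and $\tau$ is small relative to this gap and to the inverse horizon. If $\epsilon\le c\tau^3$ with $c<1/4$, then at every reasoning level the exact interactive POMDP policy equals the nested MDP policy whenever the readings form a feasible path, and the two values are close. For every $c>1$, approximating the level-3 value is PSPACE-hard.

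In the second setting, the dynamics are arbitrary, and our agent has $K$ actions and sees the readings and actions of a quantal-response level-0 opponent. Planning to inverse-polynomial accuracy takes quasi-polynomial time if $(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}>\ln K$, and is PSPACE-hard if the reverse strict inequality holds.

## 1 Introduction

An agent that shares a partially observable environment with a self-interested agent must predict what the other will do, and hence what the other believes. The *interactive POMDP* (I-POMDP) [8] does so through finitely nested beliefs. Its cost is usually attributed to three curses: the belief space is huge (**dimensionality**), the policy space is exponential in the horizon (**history**), and every level of nesting compounds both (**nested reasoning**).

Hoang and Low [10] proposed to predict the other agent with *nested MDP*, a cognitive hierarchy [2] in which everyone sees the state. Their I-POMDP Lite planner best responds to this prediction. They compare level-0 action values under fine sensing and actuation, conjecture that the level-0 policies become close as the noise vanishes, and then use the surrogate at all levels. They also note that it is unknown whether the first two curses can be lifted together while interactive beliefs are kept. Both issues lead to the question of how fine sensing must be. Earlier work on it falls into three groups.

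**Approximate I-POMDP techniques.** Interactive particle filtering [4] and interactive point-based value iteration (I-PBVI) [5] each relieve one curse. Both remain exponential in the horizon.

**Planning with informative sensors.** Golowich, Moitra and Rohatgi [9] solve observable POMDPs in quasi-polynomial time, and Liu and Zhang [11] extend this to games with information sharing. Song et al. [17] study when a single agent can act on a fully observable policy. In these works the Bayes filter uses the correct dynamics, whereas a level-$k$ agent's model is wrong by construction. Results for wrong models control the tracking error when the model error is small [7, 3], or impose Doeblin-type conditions on the transitions [6].

**Robustness in game theory.** Small noise can change predictions drastically, through higher-order beliefs [15] or because an observed deviation is blamed on noise [1]. On the other hand, strict finite-memory equilibria survive almost-public monitoring [12]. These works do not give the precision needed for planning.

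This paper gives two thresholds.

The first is a **cube law** for private sensors (Section 2). Suppose that feasible transitions have probability at least $\tau$, that nested MDP has an action gap, and that $\tau$ is small. Sensor error below $\tau^3/4$ by a constant factor then makes nested MDP exact on all feasible reading histories. The bound does not deteriorate with the reasoning level, so all three curses are lifted. Above $\tau^3$ by a constant factor, level-3 planning is PSPACE-hard (Section 4). In particular, making sensing and actuation equally fine does not justify the surrogate.

The second is an **entropy threshold** at constant noise, for arbitrary dynamics (Section 3). It concerns level-1 planning by an agent that sees the readings and actions of a quantal-response opponent. When the sensor supplies more information per step than our actions can supply surprise, the opponent's reachable beliefs compress to a quasi-polynomial set, which lifts the first two curses together. When it supplies less, planning is PSPACE-hard. We know of no earlier subexponential I-POMDP guarantee that allows arbitrary transitions and arbitrary inverse-polynomial accuracy.

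## 2 Nested MDP and Nested I-POMDP

**Game Formulation.** Our agent has actions $U$ and the other agent has actions $V$. The state $s_t\in S$ starts at a known $s_0$ and moves according to $T(s'\mid s,u,v)$. Each agent has rewards in $[0,1]$. The horizon is $h\le\infty$, the discount factor is $\phi\le1$, and $G=\sum_{t<h}\phi^t$ is finite. All sets and kernels may depend on $t$.

At each time $t\ge1$, each agent receives a *reading* $o_t\in S$ from its own sensor $Z(\cdot\mid s_t)$, independently of everything else given $s_t$. The *sensor error* is at most $\epsilon$ if $Z(s\mid s)\ge1-\epsilon$ for all $s$. Rewards are not observed. Unless stated otherwise, neither are the other agent's readings and actions. In computational statements, $h$ is finite and given in unary.

**Nested MDP.** At level 0, an agent treats the other's action as uniformly random. At level $k\ge1$, it predicts
$$\hat\pi^k(v\mid s)=\sum_{i<k}p_k(i)\,\pi^i(v\mid s),$$
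where $\pi^i$ is the other agent's level-$i$ policy and $p_k$ is a given distribution. It solves the resulting MDP, with optimal action values $\bar Q^k_t(s,u)$, and plays uniformly among the maximizers [10].

**Nested I-POMDP.** The exact hierarchy is defined in the same way, with an agent's history $H_t$ of readings and own actions in place of the state. At level $k\ge1$, an agent believes that the other draws a level $i\sim p_k$ at each step and applies its level-$i$ policy to its own history. It solves the resulting POMDP, with optimal action values $Q^k(H_t,u)$, and plays uniformly among the maximizers. When $p_k$ is concentrated on $k-1$, this is the usual finitely nested I-POMDP with a known model of the other agent.

**Definition 1.** The game has *floor* $\tau$ if, for all $s,s'$, the probability $T(s'\mid s,u,v)$ is either zero for all $(u,v)$ or at least $\tau$ for all $(u,v)$. A path from $s_0$ is *feasible* if it uses only transitions of the second kind.

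For example, a floor arises when the joint action is occasionally replaced by a random one. With a floor, an agent's belief is well defined at every history that can occur.

**Definition 2.** The level-$k$ nested MDP has *gap* $\Delta\in(0,1]$ if, in every MDP solved during its recursion and at every time and state, the best action beats all others by at least $\Delta$.

**Theorem 1 (Cube Law).** *Suppose that the game has floor $\tau$ and sensor error at most $\epsilon$, and that the level-$k$ nested MDP has gap $\Delta$. Put*
$$\rho=2\sqrt{\epsilon/\tau^3},\qquad \kappa=\frac{\tau\rho}{1-\rho}\sqrt{\frac{8G}{\Delta}} .$$
*If $\rho<1$ and $\kappa\le\Delta/(8G^2)$, then the exact level-$k$ I-POMDP has the following properties.*

*(a) At every history whose readings form a feasible path, it plays the nested MDP action for the last reading.*

*(b) Against any opponent that does not see its readings or actions, and conditional on any feasible state path and any past actions of that opponent, it plays the nested MDP action for the true state with probability at least $1-\kappa$.*

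*(c) Its value is within $2\kappa G^2$ of the nested MDP value. Playing the nested MDP action for the latest reading loses at most $3\kappa G^2$.*

The proof is in Appendix A. For $\epsilon\le c\tau^3$ with fixed $c<1/4$, both hypotheses hold once $\tau$ is below a constant times $\Delta^{3/2}G^{-5/2}$. Apart from the gap, nothing depends on $k$, on $|S|$, or on the elapsed time. Part (b) bounds the prediction error that the loss bound of [10] takes as given.

The cube has a simple explanation. One misreading, followed by two correct readings, can multiply an agent's odds on a wrong path by
$$\frac1{\tau\epsilon}\cdot\frac\epsilon\tau\cdot\frac\epsilon\tau=\frac{\epsilon}{\tau^3}.$$
So when $\epsilon>\tau^3$, one misreading can pay for three steps of confusion. An onlooker who sees three surprising transitions can blame three slips, of probability $\tau^3$, or one misreading, of probability $\epsilon$. In the same regime it prefers the misreading, and concludes that the other agent is lost.

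**Time Complexity.** The policy in (c) is obtained by solving $O(k)$ MDPs. No belief is ever represented.

## 3 Planning with Compressed Beliefs

We now drop the floor and the gap, and ask for arbitrary accuracy at constant noise. Let $h$ be finite and $\phi=1$. For $0<\epsilon<1/2$ define
$$D(\epsilon)=(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon},$$
the Kullback–Leibler divergence between Bernoulli$(1-\epsilon)$ and Bernoulli$(\epsilon)$.

**Formulation.** The other agent has sensor error at most $\epsilon$ and predicts our action by a given rule $\hat\pi(u\mid s)\ge1/K$. A level-0 agent is the case of a uniform rule and $K=|U|$. The other agent maintains a belief $b_t$ in the resulting POMDP. It plays $v$ with probability proportional to $\exp(\lambda Q_t(b_t,v))$, where $Q_t$ is the optimal action value and $\lambda$ is given in unary.

Our agent is *informed*: it sees the other agent's readings and past actions, and either nothing more or also the state. Its interactive state is $(s_t,b_t)$. The number of reachable beliefs $b_t$, which I-PBVI enumerates, is exponential in $h$.

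**Belief Compression.** We treat any filter whose model is wrong by a bounded factor.

**Definition 3.** A *$K$-misspecified observer* has a correct prior $b_0$ and a sensor $Z$. It draws an action $a_t\in\mathcal A$ from a distribution that depends only on its readings and earlier actions. It updates its belief by Bayes' rule with a stochastic matrix $P_t$ determined by $t$ and $a_t$. The true dynamics are arbitrary, subject to
$$\Pr(s_{t+1}=s'\mid s_{0:t},o_{1:t},a_{0:t})\le K\,P_t(s_t,s').\tag{1}$$

The other agent is such an observer whatever our agent does.

Beliefs are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $\mathbf 1_s$ is a unit vector. Put
$$M_t=P_{t-1}\,\mathrm{diag}\,Z(o_t\mid\cdot),\qquad M_{j,t}=M_{j+1}\cdots M_t,$$
so that $b_t\propto b_0M_{0,t}$. Let $M'_t$ be $M_t$ with column $o_t$ set to zero, and define $M'_{j,t}$ likewise.

Let $y_{i,t}$ be the normalization of $\mathbf 1_{o_i}M'_{i,t}$, or of $b_0M'_{0,t}$ when $i=0$; zero vectors are omitted. This vector accounts for the paths that last agreed with the readings at time $i$. The compressed belief $\hat b_t$ is a combination of the $y_{i,t}$ with $t-L<i\le t$. Starting from $\hat b_0=b_0$, it is updated as follows.

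**UPDATE**$(\hat b_{t-1},a_{t-1},o_t)$

1. Write $\hat b_{t-1}M_t$, which is $\hat b_{t-1}M'_t$ plus a multiple of $\mathbf 1_{o_t}$, as a combination of the $y_{i,t}$ with $t-L\le i\le t$.
2. Delete the term with $i=t-L$. If nothing remains, restart from $\mathbf 1_{o_t}$.
3. Rescale to mass 1, and round each coefficient down to a multiple of $\zeta$.
4. Store the coefficients and the last $L$ readings and actions. Return the normalized vector $\hat b_t$.

**Theorem 2 (Compression).** *Fix $K\ge1$ and $\epsilon\in(0,1/2)$ with $D(\epsilon)>\ln K$. There is a constant $C$ with the following property. Let $\delta\in(0,1/2)$, $N\ge|S||\mathcal A|h/\delta$, $L=\lceil C\ln N\rceil$ and $\zeta=1/\lceil N^C\rceil$. For every $K$-misspecified observer with sensor error at most $\epsilon$,*
$$\Pr\big(\|b_t-\hat b_t\|\le\delta\text{ for all }t\le h\big)\ge1-\delta .$$

**Theorem 3 (Planning).** *Fix $K$ and $\epsilon$ as in Theorem 2. The optimal value of an informed agent can be computed to within $\delta$, together with a $\delta$-optimal policy, in time $\exp(O(\ln^2N))$, where $N$ is the input length divided by $\delta$.*

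The proofs are in Appendix B.

**Time Complexity.** UPDATE is an automaton with at most $(|S||\mathcal A|(1+1/\zeta))^L=\exp(O(\ln^2N))$ states at each time. The planner runs dynamic programming over these states.

## 4 Theoretical Analysis

We now show that neither threshold can be moved much. The proofs are in Appendix C.

**Theorem 4 (Hardness above the Cube).** *Fix $c>1$ and $d\ge1$. It is PSPACE-hard to distinguish a level-3 I-POMDP value of at least $0.49$ from one of at most $0.01$. This holds for undiscounted games in which:*

- *each level models the level just below it;*
- *the gap is $\Delta=1/(1000h)$ and the floor satisfies $\tau\le(\Delta/h)^d$;*
- *our sensor error is at most $c\tau^3$ and the other agent's sensor is perfect;*
- *the nested MDP value is at least $0.49$.*

For $c<1/4$, $d\ge3$ and large $h$, Theorem 1 approximates such values in polynomial time at every level. The threshold is therefore located within a factor of 4.

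**Corollary 1.** *There is a family of games with fixed size, horizon and gap, indexed by $\tau\to0$, with the following properties. Every transition and every reading is deterministic up to probability $3\tau$. Yet the level-2 I-POMDP and nested MDP policies differ at an error-free history, and the level-3 values differ by at least $0.48$.*

So the conjecture of [10] does not extend to higher levels under fine sensing and actuation alone.

**Theorem 5 (Hardness above the Entropy Threshold).** *Fix an integer $K\ge2$ and a rational $\epsilon\in(0,1/2)$ with $D(\epsilon)<\ln K$. For an informed agent with $K$ actions, facing a level-0 agent with sensor error at most $\epsilon$ and $\lambda=10$, it is PSPACE-hard to distinguish a value of at least $0.98$ from one of at most $0.03$.*

The critical error is about $0.223$ for two actions and $0.163$ for three. Finally, Theorem 3 needs some assumption on what our agent sees.

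**Proposition 1.** *Fix any rational $\epsilon\in(0,1/2)$. In the setting of Section 3, suppose that our agent has two actions and sees the state and the level-0 agent's readings, but not its actions. Approximating the value to inverse-polynomial accuracy is then PSPACE-hard.*

## 5 Discussion

The two thresholds mark different failures. Above the entropy threshold, an agent can be misled by its own sensor indefinitely. Above the cube threshold, an agent can come to believe that the other is misled, even on a run in which no reading is wrong. Theorem 1 shows that, under a floor and a gap, deeper nesting creates no further threshold. The reason is that the bound in Lemma 1 holds for every physical path and every model, including those that exist only in another agent's mind.

Several points remain open. We do not determine the constant of the cube law between $1/4$ and $1$, or the case $D(\epsilon)=\ln K$. Theorem 3 covers one level of nesting and an informed agent only. The lower bound in Theorem 4 is proved for hierarchies in which each level models only the level below.

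## 6 Conclusion

Fine sensing makes interactive planning tractable only when it is fine relative to the surprises that the agents can cause. With private sensors, a transition floor $\tau$ and an action gap, the critical error has order $\tau^3$, and below it nested MDP can replace nested beliefs at every depth. For an informed level-1 agent with arbitrary dynamics, the boundary between quasi-polynomial time and PSPACE-hardness lies exactly at $D(\epsilon)=\ln K$.

## Appendix A: Proof of Theorem 1

The two agents play symmetric roles, so we argue from our agent's side. A *physical history* is $x_t=(s_0,u_0,\dots,u_{t-1},s_t)$ with a feasible state path.

The probability of a play factorizes into two parts. One involves our readings and our choices of action. The other involves the transitions and the other agent's readings and choices. Hence, given $x_t$, the law of the other agent's history depends neither on our readings nor on our policy. Write $\sigma(v\mid x_t)$ for the resulting law of its next action.

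**Lemma 1.** *Let the other agent act by any rule based on its own history. Let $b_t$ be its Bayesian belief about $s_t$ under any model of our behavior, and put $X_t=(1-b_t(s_t))/b_t(s_t)$. If $\rho<1$, then for every $x_t$,*
$$\mathbb E\big[\sqrt{X_t}\mid x_t\big]\le\frac{\tau\rho}{1-\rho}.$$

**Proof.** Fix $x_{t+1}$ and let $m_t=\mathbb E[\sqrt{X_t}\mid x_t]$. By the floor, the other agent's model predicts $s_{t+1}$ with probability at least $\tau b_t(s_t)$.

Let $\mu$ be its predictive law of the next reading, given that the new state is not $s_{t+1}$. This law is a mixture of the $Z(\cdot\mid s')$ with $s'\ne s_{t+1}$, so $\mu(s_{t+1})\le\epsilon$. If the conditioning event has probability zero, then $X_{t+1}=0$. Otherwise, after reading $o$,
$$X_{t+1}\le\frac{1+X_t}{\tau}\cdot\frac{\mu(o)}{Z(o\mid s_{t+1})}.\tag{2}$$
The true law of $o$ is $Z(\cdot\mid s_{t+1})$. Separating the term $o=s_{t+1}$ and applying Cauchy–Schwarz to the rest gives
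$$\sum_o\sqrt{\mu(o)Z(o\mid s_{t+1})}\le2\sqrt\epsilon .$$

Passing from $x_t$ to $x_{t+1}$ reweights each pair $(H_t,v_t)$ by the likelihood $T(s_{t+1}\mid s_t,u_t,v_t)\in[\tau,1]$. After normalization, each probability grows by a factor of at most $1/\tau$. Therefore
$$m_{t+1}\le2\sqrt{\epsilon/\tau}\,\big(1+m_t/\tau\big)=\tau\rho+\rho\,m_t .$$
Since $m_0=0$, the bound follows. $\square$

**Lemma 2.** *Suppose that, in our level-$k$ model, $\sigma(\cdot\mid x_t)$ is within total variation distance $\kappa$ of $\hat\pi^k(\cdot\mid s_t)$ for every $x_t$. If our belief at $H_t$ is $b$, then for all $s$ and $u$,*
$$|Q^k(H_t,u)-\bar Q^k_t(s,u)|\le(1-b(s))G+(\kappa+\epsilon)G^2 .$$

**Proof.** Let $\bar V_j(s)=\max_u\bar Q^k_j(s,u)$. The reward at time $j$ plus $\phi\bar V_{j+1}(s_{j+1})$ lies in $[0,G]$. Its conditional expectation given $x_j$, $u_j$ and our readings is therefore within $\kappa G$ of $\bar Q^k_j(s_j,u_j)$.

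Telescoping, the expected return of any continuation that starts with $u$ is within $\kappa G^2$ of
$$\sum_{s'}b(s')\bar Q^k_t(s',u)-\sum_{j>t}\phi^{j-t}\,\mathbb E\big[\bar V_j(s_j)-\bar Q^k_j(s_j,u_j)\big].\tag{3}$$
The second sum is nonnegative for every continuation. It is at most $\epsilon G^2$ for the continuation that plays the nested MDP action for the latest reading. The first sum is within $(1-b(s))G$ of $\bar Q^k_t(s,u)$. $\square$

**Proof of Theorem 1.** Put $\eta=\Delta/(8G)$, so that $\tau\rho/(1-\rho)=\kappa\sqrt\eta$. Then $\epsilon/\tau=(\tau\rho)^2/4\le\kappa^2\eta/4$, and in particular $\epsilon\le\kappa$. We prove the following claim by induction over the levels used in the recursion.

*Claim. An agent whose odds against a state $s$ are at most $\eta$ plays the nested MDP action of its level for $s$.*

At level 0, the hypothesis of Lemma 2 holds trivially. At a higher level, apply Lemma 1 to the belief of each lower level of the other agent, whose actions follow the mixture rule. By Markov's inequality, its odds against the true state exceed $\eta$ with probability at most $\kappa$, given any $x_t$. By induction, it plays its nested MDP action otherwise. Averaging over levels gives the hypothesis of Lemma 2.

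When the odds against $s$ are at most $\eta$, Lemma 2 puts every action value within $\eta G+2\kappa G^2\le3\Delta/8$ of its nested MDP counterpart. This is less than half the gap, which proves the claim.

Part (b) follows from the claim, Lemma 1 and Markov's inequality.

For (a), apply (2) to the path formed by the readings. It gives
$$X_{t+1}\le(1+X_t)\frac{\epsilon}{\tau(1-\epsilon)}\le(1+X_t)\frac\eta2 .$$
Hence $X_t\le\eta$ for all $t$, and the claim applies.

For (c), use (3) at time 0. No policy earns more than $\bar V_0(s_0)+\kappa G^2$, while following the latest reading earns at least $\bar V_0(s_0)-2\kappa G^2$. $\square$

## Appendix B: Proofs for Section 3

### B.1 Definitions

For a nonnegative vector $p$, write $pZ(o)=\sum_sp(s)Z(o\mid s)$. Constants depend only on $\epsilon$ and $K$.

An *auditor* is a fictitious onlooker who knows the true law of the process. It sees the observer's history and some further functions of the past states and history. Let $q_t$ be its belief about $s_t$, and let $q^-_{t+1}$ be its prediction of $s_{t+1}$. The action $a_t$ tells it nothing new about the states, so (1) gives
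$$q^-_{t+1}\le Kq_tP_t.\tag{4}$$

### B.2 Intermediate Results

**Lemma 3.** *There are constants $\theta,\gamma,\omega\in(0,1)$ with the following property. Let $p,q$ be nonnegative vectors of mass at most 1, and let $B\subseteq S$ satisfy $p(B)\le\gamma\|p\|$ and $q(B^c)\le\gamma\|q\|$. Then*
$$K^\theta\sum_opZ(o)^\theta\,qZ(o)^{1-\theta}\le\omega .$$

**Proof.** By homogeneity, we may assume that both masses are 1. Choose $\gamma$ so that $\epsilon'=\epsilon+\gamma<1/2$ and $D(\epsilon')>\ln K$. Then $x=qZ(B)\ge1-\epsilon'$ and $y=pZ(B)\le\epsilon'$.

By Hölder's inequality on $B$ and on $B^c$, the sum is at most
$$f_\theta(x,y)=x^{1-\theta}y^\theta+(1-x)^{1-\theta}(1-y)^\theta .$$
For $x\ge y$, this function decreases in $x$ and increases in $y$, so it is at most $f_\theta(1-\epsilon',\epsilon')$. At $\theta=0$, the quantity $K^\theta f_\theta(1-\epsilon',\epsilon')$ equals 1 and has derivative $\ln K-D(\epsilon')<0$. Any small $\theta>0$ therefore works. $\square$

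The next two lemmas split a measure into a dominated part and a remainder, in the spirit of Nummelin's splitting [13].

**Lemma 4 (the true state keeps its weight).** *There is a constant $C_1$ such that, with probability at least $1-\delta/3$, we have $b_t(s_t)\ge N^{-C_1}$ for all $t\le h$.*

**Proof.** We use an auditor that receives one extra bit per step. Let $\Phi_t=\max q_t(s)/b_t(s)$, the maximum being over the support of $q_t$. Then $\Phi_0=1$.

Put $p=b_tP_t$ and $q^-=q^-_{t+1}$. By (4), $q^-\le K\Phi_tp$. Let $B=\{s:p(s)<\gamma q^-(s)\}$, so that $p(B)\le\gamma$. The extra bit tells the auditor whether $s_{t+1}\in B$.

Let $q'$ and $q''$ be the unnormalized restrictions of $q^-$ to $B$ and $B^c$. There are two kinds of outcome.

- The state lies in $B$ and the reading is $o$. This has probability $q'Z(o)$, and then $\Phi_{t+1}\le K\Phi_t\,pZ(o)/q'Z(o)$.
- The state lies in $B^c$ and the reading is $o$. This has probability $q''Z(o)$. Since $q''\le p/\gamma$, we then have $\Phi_{t+1}\le\gamma^{-1}pZ(o)/q''Z(o)$.

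Apply Lemma 3 to the first kind and Hölder's inequality to the second. This gives
$$\mathbb E\,\Phi_{t+1}^\theta\le\omega\,\mathbb E\,\Phi_t^\theta+\gamma^{-\theta},$$
so $\mathbb E\,\Phi_t^\theta\le\gamma^{-\theta}/(1-\omega)$ for all $t$.

Since $q_t$ is the true conditional law of $s_t$, we also have $\Pr(q_t(s_t)\le y)\le|S|y$ for every $y>0$. Now use $b_t(s_t)\ge q_t(s_t)/\Phi_t$, Markov's inequality and a union bound over $t$. $\square$

For the remaining lemmas, fix $j$ and use the auditor whose only extra information is $s_j$. For $t>j$, put
$$\ell_t=q_t^-Z(o_t),\qquad \tilde M_t=KM_t/\ell_t,\qquad \tilde M'_t=KM'_t/\ell_t .$$
By (4), $q_{t-1}\tilde M_t\ge q_t$. Since $q_j=\mathbf 1_{s_j}$, it follows that
$$\mathbf 1_{s_j}\tilde M_{j,t}\ge q_t,\qquad\text{and hence}\qquad\|\mathbf 1_{s_j}\tilde M_{j,t}\|\ge1.\tag{5}$$

**Lemma 5 (no state is much more promising than the true one).** *There is a constant $C_2$ such that, with probability at least $1-\delta/3$,*
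$$\|\mathbf 1_sM_{j,t}\|\le N^{C_2}\|\mathbf 1_{s_j}M_{j,t}\|\qquad\text{for all }s\text{ and all }j\le t\le h .$$

**Proof.** Fix $j$ and $s$, and let $w_j=\mathbf 1_s$. Given $w_{t-1}$, put
$$y=w_{t-1}P_{t-1},\qquad B=\{s':y(s')\le\|y\|\,q_t^-(s')/\gamma\}.$$
Then $q_t^-(B^c)\le\gamma$. Let $w_t$ be the restriction of $w_{t-1}\tilde M_t$ to $B^c$.

Apply Lemma 3 with $q=q^-_t$, and with $p$ the restriction of $y/\|y\|$ to $B^c$. This gives $\mathbb E\|w_t\|^\theta\le\omega\,\mathbb E\|w_{t-1}\|^\theta$. Hence $W=\sum_{i\ge j}\|w_i\|$ satisfies $\mathbb E\,W^\theta\le1/(1-\omega)$.

On $B$, the vector $w_{t-1}\tilde M_t$ is at most $(K/\gamma)\|w_{t-1}\|q_t$. By (5) and induction on $t$,
$$\mathbf 1_s\tilde M_{j,t}\le w_t+\frac K\gamma\sum_{i=j}^{t-1}\|w_i\|\;\mathbf 1_{s_j}\tilde M_{j,t}.$$
Take norms and use (5) again:
$$\|\mathbf 1_s\tilde M_{j,t}\|\le\frac K\gamma\,W\,\|\mathbf 1_{s_j}\tilde M_{j,t}\|\qquad\text{for all }t.$$
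The scalar normalizations cancel. Markov's inequality and a union bound over $(j,s)$ finish the proof. $\square$

**Lemma 6 (long disagreements are negligible).** *With probability at least $1-\delta/3$, for all $j\le h-L$,*
$$\|b_jM'_{j,j+L}\|\le\frac{3h}{\delta}\cdot\frac{(K\epsilon)^L}{b_j(s_j)}\,\|b_jM_{j,j+L}\| .$$

**Proof.** Let $w\ge0$ be known to the auditor before reading $t$. The conditional expectation of $\|w\tilde M'_t\|$ is at most
$$K\sum_{s'}(wP_{t-1})(s')\sum_{o\ne s'}Z(o\mid s')\le K\epsilon\|w\| .$$
Thus $\mathbb E\|b_j\tilde M'_{j,j+L}\|\le(K\epsilon)^L$. By (5), $\|b_j\tilde M_{j,j+L}\|\ge b_j(s_j)$. Apply Markov's inequality and a union bound over $j$. $\square$

### B.3 Main Theorems

**Proof of Theorem 2.** First, $K\epsilon<1$, because $\ln K<D(\epsilon)\le\ln(1/\epsilon)$. We work on the event that Lemmas 4–6 all hold.

Let $\alpha_t=b_0M_{0,t}$. Let $\hat\alpha_t$ be the vector computed by UPDATE with all rescalings undone. Up to and including the first restart, at which we set $\hat\alpha_t=0$, we have
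$$\hat\alpha_t=\hat\alpha_{t-1}M_t-z_t,$$
where $z_t\ge0$ is the part removed by deletion and rounding. In particular, $\hat\alpha_t\le\alpha_t$.

The deleted term is at most $\alpha_{t-L}M'_{t-L,t}$, and rounding removes mass at most $L\zeta\|\alpha_t\|$. By Lemmas 4 and 6,
$$\|z_t\|\le\xi\|\alpha_t\|,\qquad\text{where }\xi=L\zeta+3N^{C_1+1}(K\epsilon)^L .$$

By Lemmas 5 and 4, and since $\alpha_t\ge\alpha_j(s_j)\mathbf 1_{s_j}M_{j,t}$,
$$\|z_jM_{j,t}\|\le\|z_j\|\,N^{C_2}\frac{\|\alpha_t\|}{\alpha_j(s_j)}\le\xi N^{C_1+C_2}\|\alpha_t\| .$$
Now $\alpha_t-\hat\alpha_t=\sum_{j\le t}z_jM_{j,t}$. For a large enough constant $C$, we therefore get
$$\|\alpha_t-\hat\alpha_t\|\le h\xi N^{C_1+C_2}\|\alpha_t\|\le\tfrac\delta2\|\alpha_t\| .$$
So no restart occurs, and normalizing gives $\|b_t-\hat b_t\|\le\delta$. $\square$

**Proof of Theorem 3.** We use the standard simulation bound. Consider two controlled processes on the same histories. Suppose that at time $t$ their next-step laws differ by at most $e_t$ in total variation, and their expected rewards by at most $e_t$, where $e_t$ depends on the history. Then the two values of any policy differ by at most $(h+1)\sum_t\mathbb E\,e_t$, with the expectation taken in the first process. Let $\delta'$ be a sufficiently small inverse polynomial in $N$.

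*The other agent's action values.* In its own POMDP, started at any time from any prior, the other agent is an observer with $K=1$. Predict its readings and rewards from the compressed belief instead of the exact one. The result is an MDP on the states of UPDATE. By Theorem 2 and the simulation bound, solving this MDP gives $Q_t(b,v)$ to within $\delta'$, in time $\exp(O(\ln^2N))$.

*Our planning problem.* Under any policy of ours, the other agent is a $K$-misspecified observer. Its action value $Q_t(\cdot,v)$ is $h$-Lipschitz, being a maximum of linear functions with coefficients in $[0,h]$. Replace $b_t$ by $\hat b_t$, computed to accuracy $\delta'$, and replace $Q_t$ by its approximation. This changes the other agent's action distribution by $O(\lambda h\delta')$ in expectation.

If our agent sees the state, the modified process is an MDP on pairs consisting of a state and an UPDATE state. Otherwise, our agent is itself an observer with $K=1$ and $a_t=(u_t,v_t)$. We then compress its belief as well, and obtain an MDP on pairs of UPDATE states.

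In both cases the MDP has $\exp(O(\ln^2N))$ states, and the value of every policy changes by $O((1+\lambda)h^3\delta')$. Backward induction to accuracy $\delta'$ gives the theorem. $\square$

## Appendix C: Proofs for Section 4

### C.1 Definitions

**Source problem.** A CNF formula $F$ has $m$ clauses and variables $x_1,\dots,x_n$, which are set in order. Each variable is either *chosen* by a player who sees the earlier values or set by a fair coin. In a *yes* instance, the player can satisfy $F$ surely. In a *no* instance, it succeeds with probability at most $0.01$.

Distinguishing the two is PSPACE-hard. Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $0.01$ [16]. The verifier's final test can be written in CNF, with auxiliary variables chosen last.

Our first phase adapts the hidden-clause construction of [14], placing the clause in states that are almost never visited. One agent, the *reader*, has the noisy sensor.

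**Phase I.** At each time $j\in\{1,\dots,n\}$ there are two *real* states $(j,0)$ and $(j,1)$, which record $x_j$. There is also one *phantom* state $[j,i]$ for each clause $i$.

From $s_0$, the process moves to each $[1,i]$ with probability $\beta$. Otherwise it follows the real states. Our agent sets a chosen variable to 1 by playing $u=1$, and to 0 by playing anything else. The phantom $[j,i]$ moves to $[j+1,i]$.

Real states are read correctly. For each value $x$ such that $x_j=x$ does not satisfy clause $i$, the phantom $[j,i]$ is read as $(j,x)$ with probability $\epsilon/2$. Otherwise it is read correctly.

Let $X_0$ be the reader's odds of phantom against real at the end of a real path. A phantom survives exactly when its clause is unsatisfied. Therefore
$$X_0=0\ \text{ if }F\text{ is satisfied},\qquad X_0\ge X_{\min}=\beta(\epsilon/2)^n\ \text{ otherwise.}\tag{6}$$

**Phase II.** Write $r_0$ for either of the last real states and $f_0$ for any of the last phantoms. For $j=1,\dots,J$ there are a real state $r_j$, a phantom $f_j$, and a sink. The phantom $f_{j-1}$ moves to $f_j$, and $r_{j-1}$ moves to $r_j$ or to the sink. The sink is absorbing and is read correctly, and no other state is read as the sink.

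Let $X_j$ be the reader's odds of $f_j$ against $r_j$. The final decision is taken at index $J$, so $h=n+J+1$.

### C.2 Main Theorems

**Proof of Theorem 4.** We may assume that $c$ is rational. For use in Corollary 1, we allow any $\epsilon\in[c\tau^3,\tau]$.

*The game.* Our agent is the reader and has actions $\{0,1,2\}$. The other agent has actions $\{0,1\}$ and sees the state. Put $\beta=\tau$, and let each chosen variable take the unintended value with probability $2\tau$.

In Phase II, $r_{j-1}$ moves to $r_j$ with probability $1-\tau$ if $(u,v)=(1,1)$, and with probability $\tau$ otherwise. The game has floor $\tau$.

Let $J=3I+2$, and *mark* the indices $1,4,\dots,3I-2$.

- At a marked index, $r_j$ is read as $f_j$ with probability $\epsilon$, and $f_j$ is always read correctly.
- At an unmarked index, $f_j$ is read as $r_j$ with probability $\epsilon$, and $r_j$ is always read correctly.

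Put $\chi=\epsilon/\tau^3$ and $\chi'=\chi(1-\tau)^3$, and take $\tau$ small enough that $\chi'>1$. Let $i_0$ be the least integer with $X_{\min}\chi^{i_0}>1$. Let $I\ge i_0$ be the least integer with
$$\epsilon^{i_0}\chi'^{\,I-i_0}\ge1\qquad\text{and}\qquad X_{\min}\chi^I(\epsilon/\tau)^2>1.\tag{7}$$
We also require $(m+2h)\tau\le0.02$. For $\epsilon=c\tau^3$ we have $I=O(n\ln^2(1/\tau))$. So $\tau=(n+m)^{-d'}$, with a large constant $d'$, meets all these requirements and gives $\tau\le(\Delta/h)^d$.

*Rewards.* Our agent earns $\Delta=1/(1000h)$ for playing $u=1$ in a phantom state or $u=0$ in any other state. At the final time, it also earns a prize of $1/2$ if the state is $r_J$ and $v=0$.

The other agent's rewards depend only on $(u,v)$, as follows.

| Time | $(2,0)$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | otherwise |
|---|---|---|---|---|---|
| before the final time | $1$ | $0$ | $1/3$ | $1/3$ | $0$ |
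| at the final time | $1$ | $1/6$ | $0$ | $1/6$ | $0$ |

*Level 0.* Against a uniform opponent, the other agent always plays $v=0$, with gap at least $1/9$.

*Level 1.* Our agent never plays 2. If it gives positive probability to a non-phantom state, then $u=0$ has the same dynamics and a higher reward. Otherwise $u=1$ is strictly best.

In Phase II it expects $v=0$, so it believes that its actions do not affect the dynamics. Along the real path it therefore plays $u=1$ if $X_j>1$, plays $u=0$ if $X_j<1$, and mixes at equality. Its odds evolve as follows.

- A wrong reading at a marked index multiplies them by $1/(\tau\epsilon)$.
- A correct reading at a marked index sets them to zero permanently.
- An unmarked index multiplies them by $\epsilon/\tau$.

*Level 2.* The other agent plays $v=1$ before the final time, because a deviation loses $1/3$ and can gain at most $1/6$. At the final time, it matches the action of ours that it finds more likely.

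Suppose that it has observed a real path ending at $r_J$. If $F$ is satisfied, then (6) makes it certain that $u=0$, and it plays $v=0$.

Suppose instead that $F$ is not satisfied. Condition on any Phase I history of ours, so that $X_0$ is fixed and at least $X_{\min}$. For $i<I$, let $E_i$ be the event that our first $i$ marked readings are wrong and the next one is correct. Let $E_I$ be the event that all $I$ are wrong.

On $E_I$ we have $X_{3i}=X_0\chi^i$ for $i\le I$. For $i<I$, both $X_{3i+1}$ and $X_{3i+2}$ are at least $X_{3i}$. Together with (7), this shows that $X_j>1$ for all $j$ from $3i_0$ to $J$.

Let $W_i$ be the joint probability of $E_i$ and the observed Phase II path, in the level-2 model. The transition out of $r_j$ contributes a factor $1-\tau$ if $X_j>1$, a factor $\tau$ if $X_j<1$, and at least $\tau$ in any case. For $i<I$, the factors under $E_i$ and $E_I$ agree for $j\le3i$. All later factors under $E_i$ equal $\tau$.

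Put $i'=\max(i,i_0)$. Counting the indices from $3i'+1$ to $J-1=3I+1$ gives
$$\frac{W_I}{W_i}\ge\epsilon^{I-i}\Big(\frac{1-\tau}\tau\Big)^{3(I-i')+1}=\epsilon^{i'-i}\,\chi'^{\,I-i'}\,\frac{1-\tau}\tau\ge\frac{1-\tau}\tau ,$$
where the last step uses (7) when $i<i_0$. So the posterior probability that $E_I$ fails is at most $I\tau/(1-\tau)<1/2$. This bound holds for every Phase I history. The other agent therefore expects $u=1$ and plays $v=1$.

*Level 3.* By the above, our agent receives the prize exactly when it reaches $r_J$ with $F$ satisfied. In a yes instance, it follows the satisfying strategy and then always plays $u=1$. This earns at least $\frac12(1-(m+2h)\tau)\ge0.49$. In a no instance, it earns at most $\frac12\cdot0.01+h\Delta\le0.01$.

*The nested MDP.* Level 0 is as above. Level 1 plays $u=1$ in phantom states and $u=0$ elsewhere. Its gap is $\Delta$, because in Phase I the two real successors have equal values, and elsewhere its action does not affect the dynamics.

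Level 2 plays $v=1$ before the final time and then matches level 1, with gap at least $1/6$. In particular, it plays $v=0$ at $r_J$ regardless of $F$.

Level 3 therefore has value at least $0.49$. At $r_j$ with $j<J$, it prefers $u=1$ by more than $0.4$. Elsewhere it has gap $\Delta$, for the same reasons as level 1. $\square$

**Proof of Corollary 1.** Use the same game with one chosen variable, a single empty clause, and $\epsilon=\tau$. For all small $\tau$ we get $i_0=2$, $I=4$ and $h=16$. Every transition and every reading is deterministic up to probability $3\tau$.

The formula is never satisfied. So at $r_J$ the level-2 I-POMDP plays $v=1$, while nested MDP plays $v=0$. The level-3 values are at most $0.01$ and at least $0.49$, respectively. $\square$

**Proof of Theorem 5.** Now the other agent is the reader, and $\beta=1/(100m)$. In Phase II, $r_{j-1}$ moves to $r_j$ if $u=1$, and to the sink under each of our other $K-1$ actions. Each of $r_j$ and $f_j$ is read as the other with probability $\epsilon$.

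The other agent acts only at the final time. It guesses "real" or "phantom" and earns 1 if it is right. We earn 1 if the state is $r_J$ and it guesses "real". With $\lambda=10$, this guess has probability above $0.999$ if $X_J=0$, and below $0.01$ if $X_J\ge3$.

In a yes instance, we satisfy $F$ and then always play 1. By (6), this earns at least $0.98$.

Now consider a real path on which $F$ is not satisfied. The reader's model lets the real path continue with probability $1/K$ per step, so
$$\ln X_J=\ln X_0+\sum_{j=1}^J\Big(\ln K+\xi_j\ln\frac{1-\epsilon}\epsilon\Big).$$
Here the $\xi_j$ are independent, and equal $+1$ with probability $\epsilon$ and $-1$ otherwise. They can be drawn in advance, so their law does not depend on our policy.

Each summand has mean $\ln K-D(\epsilon)>0$. By (6) and Hoeffding's inequality, some $J=O(n+\ln m)$ ensures that the probability of reaching $r_J$ with $F$ unsatisfied and $X_J<3$ is at most $0.01$. A no instance therefore has value at most $0.01+0.01+0.01=0.03$. $\square$

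**Proof of Proposition 1.** We keep the real states of Phase I, but use different phantoms and no Phase II. The other agent's actions are pairs $(i,w)$ of a clause $i$ and a flag $w\in\{0,1\}$. At time 0, only $w=0$ is available.

Whenever the process would enter $(j,x)$, with probability $\beta=1/(200nm)$ it instead enters a phantom $[j,x,i,w]$ that records the action $(i,w)$ just played. This phantom is read as $(j,x)$ with probability $\epsilon$, and it then moves to a sink. All other readings are correct.

The other agent earns 1 only in a phantom $[j,x,i,w]$, and only by playing $(i,w')$, where $w'=1$ exactly when $w=1$ or $x_j=x$ satisfies clause $i$. Our reward is the flag that it plays at time $n$.

The other agent's optimal future reward does not depend on its current action, because it will always know the rewarded action at the next step. So at time 0 it picks a uniformly random clause. On the real path it gives the phantom probability at least $\epsilon\beta$, so the rewarded action is best by at least $\epsilon\beta$.

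Take $\lambda=\lceil\ln(400nm^2)/(\epsilon\beta)\rceil$. Then, except with probability $1/(100m)$, no phantom is entered and the other agent plays the rewarded action at every step.

The process can thus be coupled, with error $1/(100m)$, to one in which we earn 1 exactly when a hidden uniformly random clause is satisfied. The value is at least $1-0.01/m$ in a yes instance and at most $1-0.98/m$ in a no instance. $\square$
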